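# On Single-Server PIR with Separately Private Demand and Side Information, and Balanced Locally Recoverable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-server Private Information Retrieval with Side Information (PIR-SI), a user who knows $M$ of $K$ messages retrieves another one. Schemes that hide the demand correspond to Locally Recoverable Codes (LRCs). Schemes that hide the demand and the side information jointly correspond to MDS codes. We ask what happens when each of the two must be perfectly hidden, but their relation need not be.

We show that scalar-linear schemes with this *separate privacy* are equivalent to a class of LRCs that we call balanced, and that the optimal download is a staircase in $\log M/\log K$. Under uniform priors and zero-error decoding, for fixed $g\ge2$, large $K$, and $K^{1-1/g}\ln K\le M\le K^{1-1/(g+1)}/\ln^3K$, it equals $M+1+\lceil (K-M-1)/(g+1)\rceil$. The converse covers non-linear schemes over every finite field. We also determine the asymptotic download for $M\le K/2$ away from the transitions $M=\Theta(K^{1-1/g})$, $g\geq2$, and relate scalar-linear multi-message schemes to cooperative LRCs.

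## I. Introduction

In Private Information Retrieval (PIR), a user downloads a message from a database without disclosing its index. With one server and perfect privacy, all $K$ messages must be downloaded [1]. Kadhe et al. [2] showed that side information changes this. Suppose that the user demands the message with index $W$ and holds the messages indexed by a random $M$-set $S$. Then the optimal download is $\lceil K/(M+1)\rceil$ if $W$ is to be hidden. Over large fields, it is $K-M$ if the pair $(W,S)$ is to be hidden. Extensions to several demands appear in [3], [4], and schemes with bounded leakage in [5].

Kadhe, Heidarzadeh, Sprintson, and Koyluoglu [6] explained these two values through coding theory. A scalar-linear scheme that hides $W$ is a parity check matrix of a locally recoverable code (LRC) [7] with locality $M$. One that hides $(W,S)$ with download $K-M$ is a parity check matrix of an MDS code.

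A natural requirement lies between these two. The set $S$ records what the user obtained in the past, so the user may want the server to learn nothing about $W$ and nothing about $S$. This does not require hiding the pair. The server may still learn statements such as "if the demand is 1, then the user holds message 2". We call this requirement *separate privacy*. Which codes does it correspond to, and what does it cost?

To our knowledge, this question has not been studied. The closest result concerns pliable index coding [8]. Liu and Tuninetti [9] proved that $\min\{M+1,K-M\}$ transmissions are needed if every $M$-set of messages is to yield a new message. Earlier work therefore places the optimal download $T^*$ in the range
$$\max\Big\{\Big\lceil\tfrac{K}{M+1}\Big\rceil,\ \min\{M+1,K-M\}\Big\}\le T^*\le K-M .$$
For $M\approx K^{0.6}$, this range extends from about $K^{0.6}$ to about $K$. We find the exact value, which is about $K/3$.

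**Our Contributions:** We assume uniform priors, zero-error decoding, and queries that do not depend on the message values. The main parameter is
$$\gamma=\frac{\ln K}{\ln (K/M)} .$$
Roughly speaking, hiding $S$ as well as $W$ lowers the usable locality from $M$ to $\lfloor\gamma\rfloor$.

First, we consider scalar-linear schemes.

- Separately private schemes are equivalent to *balanced* LRCs (Theorems 1 and 2).
- Fix the field and the number $D$ of demands, and let $\gamma$ tend to a limit $\gamma_0>1$ with $\gamma_0,2\gamma_0,\dots,D\gamma_0$ non-integers. The limiting download fraction is then the least redundancy fraction of codes with $(\lfloor j\gamma_0\rfloor,j)$-cooperative locality for all $j\le D$ (Theorem 3).

Next, we consider arbitrary schemes for one demand.

- For fixed $g\ge2$, large $K$, and $K^{1-1/g}\ln K\le M\le K^{1-1/(g+1)}/\ln^3K$,
$$T^*=M+1+\Big\lceil\frac{K-M-1}{g+1}\Big\rceil .$$
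For large $K$, $1\le M\le\sqrt K/\ln^3K$, and odd $K-M$, we have $T^*=\lceil K/2\rceil$ (Theorem 4).
- The logarithmic margins can be removed at the price of a factor $1+o(1)$. Moreover, $T^*\sim M+K/\gamma$ when $M\le K/2$ and $\gamma\to\infty$ (Theorem 5).
- The least download over all $M\le K/2$ is $(1+o(1))K\ln\ln K/\ln K$ (Corollary 1).

## II. Preliminaries

**Notation:** We write $[K]=\{1,\dots,K\}$, $p=M/K=K^{-1/\gamma}$, and $(n)_j=n(n-1)\cdots(n-j+1)$. We abbreviate $B\setminus\{x\}$ to $B-x$. The law of a random subset that contains each element independently with probability $t$ is $\mu_t$. An *up-set* is a family closed under taking supersets.

### A. Single-Server PIR with Separate Privacy

The server stores $X=(X_1,\dots,X_K)$, uniform on $\mathbb F_q^K$. The pair $(W,S)$ is uniform among disjoint subsets of $[K]$ with $|W|=D$ and $|S|=M\ge1$. The user sends a query $Q$, where $(W,S,Q)$ is independent of $X$. The server returns an answer $A$, which is a function of $Q$ and $X$.

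**Definition 1.** A scheme is *separately private* if $X_W$ is a function of $(A,Q,X_S,W,S)$ and
$$I(W;Q)=0,\qquad I(S;Q)=0 .$$

The download of a scheme is $H(A)/\log q$. For $D=1$, its infimum is denoted by $T^*$, so the capacity is $1/T^*$. A scheme is *scalar-linear* if $A=EX$ for a matrix $E$ determined by $Q$. We call $E$ a *solution*.

All our converses condition on one value of $Q$. For $B\subseteq[K]$, let $\operatorname{cl}(B)$ be the set of indices $x$ such that $X_x$ is a function of $(A,X_B)$. This is a closure operator, so intersections of closed sets are closed. Definition 1 says that, conditionally on the query,
$$W\text{ is uniform},\qquad S\text{ is uniform},\qquad W\subseteq \operatorname{cl}(S)\setminus S. \tag{1}$$

A set $G$ is *generating* if $\operatorname{cl}(G)=[K]$. A set $B$ is *independent* if $b\notin\operatorname{cl}(B-b)$ for all $b\in B$. Minimal generating sets and their subsets are independent. If $G$ is generating, then $(A,X_G)$ determines $X$. Hence, conditionally on the query,
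$$H(A)\ge (K-|G|)\log q. \tag{2}$$
Since $H(A)\ge H(A\mid Q)$, a converse follows once we find a small generating set for every query.

### B. Balanced Locally Recoverable Codes

Let $\mathcal C$ be a linear code. A set $R$ disjoint from $J$ is a *repair group* of $J$ if $c_R$ determines $c_J$ for all $c\in\mathcal C$. The code has *$(r,j)$-cooperative locality* if every $j$-set has a repair group of size at most $r$ [10]. The *redundancy* of a code is its length minus its dimension.

**Definition 2.** A code of length $K$ is an *$(M,D)$-balanced LRC* if there is a distribution $\lambda$ on pairs $(W,S)$ under which $W$ is a uniform $D$-set, $S$ is a uniform $M$-set, and $S$ is always a repair group of $W$.

### C. Random Subsets

We use the spread lemma of Alweiss, Lovett, Wu, and Zhang [11] and Frankston, Kahn, Narayanan, and Park [12], in the form of [13, Theorem 1.2].

**Proposition 1.** There is an absolute constant $C_0$ with the following property. Let $0<\kappa<1$ and $n\ge2$. Let $Y$ be a random set of size at most $n$ with $\mathbb P(B\subseteq Y)\le\kappa^{|B|}$ for all $B$. If $t\ge C_0\kappa\ln n$, then $U\sim\mu_t$ contains a set in the support of $Y$ with probability at least $0.9$.

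The next inequality is of the one-sided type studied by Talagrand [14], and we prove it by his induction method.

**Lemma 1.** Let $\mathcal F$ be a non-empty up-set on a finite set, and put $d(U)=\min_{R\in\mathcal F}|R\setminus U|$. For $0<a<t<1$ and $\theta=\frac{t(1-a)}{a(1-t)}$,
$$\mathbb E_{U\sim\mu_t}\,\theta^{d(U)}\le 1/\mu_a(\mathcal F).$$

*Proof:* The claim is trivial on the empty ground set. Otherwise, fix an element $y$. Let $\mathcal F_0\subseteq\mathcal F_1$ be the sections of $\mathcal F$ with $y$ absent and present, with distance functions $d_0$ and $d_1$. Then $d=d_1$ if $y\in U$, and $d=\min\{d_1+1,d_0\}$ if $y\notin U$.

Put $u=\mu_a(\mathcal F_0)/\mu_a(\mathcal F_1)$. By induction,
$$\mu_a(\mathcal F)\,\mathbb E\,\theta^{d(U)}\le\big(a+(1-a)u\big)\big(t+(1-t)\min\{\theta,1/u\}\big).$$
The right side is increasing on $[0,1/\theta]$ and convex on $[1/\theta,1]$. It equals $1$ at $u=1/\theta$ and at $u=1$, so it is at most $1$. ∎

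It follows that repair groups become short once a sparse random set of messages is known. For a fixed query, let $d_J(U)$ be the minimum of $|R\setminus U|$ over all $R\subseteq[K]\setminus J$ with $J\subseteq\operatorname{cl}(R)$.

**Lemma 2.** Assume (1), $M\le K/2$, and $K\ge6D$. Let $1\le j\le D$, $|J|=j$, $0<t<1$, and $U\sim\mu_t$. Then, for every integer $b\ge1$,
$$\mathbb P\big(d_J(U)\ge b\big)\le 2K^j(3p/t)^b .$$

*Proof:* We may assume $t>3p$. The sets $R$ in the definition of $d_J$ form an up-set $\mathcal F$ on $[K]\setminus J$. By (1),
$$\mathbb P(S\in\mathcal F)\ge\mathbb P(J\subseteq W)\ge K^{-j}.$$
Thus $\mathcal F$ contains at least a $K^{-j}$ fraction of the $i$-subsets of $[K]\setminus J$ for $i=M$, and hence for every $i\ge M$.

Put $a=M/(K-j)$. A binomial variable with integer mean has that mean as a median, so $\mu_a(\mathcal F)\ge K^{-j}/2$. Also $\theta\ge t(K-j-M)/M\ge t/(3p)>1$. Lemma 1 and Markov's inequality give the claim. ∎

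## III. Equivalence Results for Scalar-Linear Schemes

### A. Separately Private Schemes and Balanced LRCs

**Theorem 1.** Every solution of a separately private scalar-linear scheme is a parity check matrix of an $(M,D)$-balanced LRC.

*Proof:* The pair $(EX,X_S)$ determines $X_W$ if and only if every $c\in\ker E$ with $c_S=0$ has $c_W=0$. This says that $S$ is a repair group of $W$ in $\ker E$. By (1), the law of $(W,S)$ given the query serves as $\lambda$. ∎

For the reverse direction, we modify the permutation scheme of [6, Theorem 2].

**Theorem 2.** If $H$ is a parity check matrix of an $(M,D)$-balanced LRC, then there is a separately private scheme whose solutions are column permutations of $H$.

*Proof:* The user draws $(W',S')\sim\lambda$ and sends a uniformly random permutation $\pi$ with $\pi(W)=W'$ and $\pi(S)=S'$. Column $i$ of $E$ is column $\pi(i)$ of $H$. The user can decode because $S'$ is a repair group of $W'$.

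Each pair $(W,S)$ has probability $D!\,M!\,(K-D-M)!/K!$, and there are $D!\,M!\,(K-D-M)!$ choices for $\pi$. Hence
$$\mathbb P(W,S,\pi)=\lambda\big(\pi(W),\pi(S)\big)/K! .$$
Both marginals of $\lambda$ are uniform, so $W$ and $S$ are each uniform given $\pi$. ∎

### B. Balanced LRCs from Partitions

**Lemma 3.** Fix a family of *admissible* pairs $(W,S)$, in each of which $S$ is a repair group of $W$. Fix also a permutation group that preserves this family. Suppose that, for every union $\mathcal O$ of orbits of $D$-sets, a uniform $M$-set is admissible with some member of $\mathcal O$ with probability at least $|\mathcal O|/\binom KD$. Then the code is $(M,D)$-balanced.

*Proof:* The weighted form of Hall's theorem gives a random admissible pair in which $S$ is uniform and $W$ falls in each orbit with the correct probability. Apply a uniformly random group element to this pair. ∎

Our codes combine the Partition-and-Code scheme [2] with the uncoded transmissions used in [8].

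**Proposition 2.** Over every $\mathbb F_q$, as $K\to\infty$, there are $(M,1)$-balanced LRCs with redundancy at most:

(a) $M+1+\lceil\frac{K-M-1}{g+1}\rceil$, if $g\ge2$ is fixed, $M\ge K^{1-1/g}\ln K$, and $M=o(K)$;

(b) $\lceil K/2\rceil$, if $K-M$ is odd;

(c) $(K+M)/2+1$, if $K-M$ is even and $M=o(\sqrt K)$;

(d) $(1+o(1))K/(g+1)$, if $g\ge2$ is fixed, $Kp^g\to\infty$, and $M=o(K)$;

(e) $(1+o(1))(M+K/\gamma)$, if $M\le K/2$ and $\gamma\to\infty$.

*Proof:* Set $z$ coordinates to zero. Split the others into $m$ full groups of size $g+1$ and at most one short group of size $s\le g$. Require each group to sum to zero. The redundancy is $z$ plus the number of groups.

A group is *ready* if $S$ misses exactly one of its elements. The admissible demands are the missing elements of ready groups and the zero coordinates outside $S$. We apply Lemma 3 with at most three orbits: the zero coordinates, the full groups, and the short group.

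Let $\beta$ be the probability that no full group is ready. If $z\ge M+1$, some zero coordinate is always admissible. It therefore suffices that
$$z\ge M+1,\qquad \beta\le z/K,\qquad \mathbb P(\text{the short group is ready})\ge s/K. \tag{3}$$
Only part (a) uses a short group.

(a) Take $z=M+1$. The short group is ready with probability $(1-o(1))sp^{s-1}\ge s/K$. A $\mu_p$-random set has size $M$ with probability at least $1/(K+1)$, and is then uniform. Since $Kp^g\ge\ln^2K$,
$$\beta\le(K+1)\exp\big(-m(g+1)p^g(1-p)\big)\le 1/K .$$

(b) Take $g=1$. If $K$ is even and $M$ is odd, take $z=0$. Some pair is then always ready, so Lemma 3 applies.

If $K$ is odd and $M$ is even, take $z=1$. A set $S$ with no ready pair is a union of pairs, so it misses the zero coordinate. Thus every $S$ has an admissible demand. Moreover,
$$\beta=\frac{1\cdot3\cdots(M-1)}{K(K-2)\cdots(K-M+2)}\le\frac1K,$$
and the zero coordinate is admissible with probability $1-p\ge1/K$. Lemma 3 applies again.

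(c) Take $g=1$ and $z=M+2$. If $M=1$, then $\beta=z/K$. Otherwise, list $S$ in random order as $s_1,s_2,\dots$. If no pair is ready, one of two events occurs:

- $s_1$ lies in a pair contained in $S$. This has probability at most $(M-1)/K$.
- $s_1$ is a zero coordinate, and $s_2$ is a zero coordinate or lies in a pair contained in $S$. This has probability $O(M^2/K^2)=o(1/K)$.

Hence (3) holds.

(d), (e) A full group is ready with probability $\eta=(g+1)(M)_g(K-M)/(K)_{g+1}$. Two given full groups are both ready with probability
$$(g+1)^2(M)_{2g}(K-M)_2/(K)_{2g+2}\le(1+O(g^2/K))\,\eta^2 .$$
When $M\le K/2$, $g=o(\sqrt M)$, and $m(g+1)\ge K/3$, Chebyshev's inequality therefore gives
$$\beta=O\big(1/(Kp^g)+g^2/K\big).$$

Fix a small $\varepsilon>0$, and choose $z\equiv K\pmod{g+1}$ as follows. For (d), take $z=\varepsilon K+O(1)$, and note that $\beta\to0$. For (e), take $g=\lfloor(1-\varepsilon)\gamma\rfloor\le\log_2K$ and $M<z\le M+g+1$. Then $\beta=O(K^{-\varepsilon})$, whereas $z/K\ge K^{-1/\gamma}=K^{-o(1)}$. In both cases (3) holds, and we let $\varepsilon\to0$. ∎

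**Example 1.** Let $K=12$ and $M=3$. Hiding $W$ costs 3 symbols, and hiding $(W,S)$ costs 9. By part (b), six sums of pairs hide $W$ and $S$ separately.

### C. Multi-Message Schemes and Cooperative LRCs

**Theorem 3.** Fix $q$, $D$, and $\gamma_0>1$ such that $j\gamma_0\notin\mathbb Z$ for $1\le j\le D$. Let $\rho$ be the infimum of $1-k/n$ over linear $[n,k]$ codes over $\mathbb F_q$, $n\ge D$, that have $(\lfloor j\gamma_0\rfloor,j)$-cooperative locality for all $1\le j\le D$. If $K\to\infty$ and $\gamma\to\gamma_0$, then the optimal download of separately private scalar-linear schemes is $(\rho+o(1))K$.

*Proof:* We begin with the converse. Fix a query with solution $E$. Since $\lfloor j\gamma_0\rfloor+1>j\gamma_0$, there is a constant $c>0$ such that Lemma 2, with $t=K^{-c}$, gives
$$\mathbb P\big(d_J(U)>\lfloor|J|\gamma_0\rfloor\big)\le K^{-c}\qquad(1\le|J|\le D).$$
For the union of $\lceil(D+1)/c\rceil$ independent copies of $U$, this probability is at most $K^{-D-1}$. Hence some set $U$ of size $o(K)$ satisfies $d_J(U)\le\lfloor|J|\gamma_0\rfloor$ for all these $J$.

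Shorten $\ker E$ on $U$, that is, keep the codewords vanishing on $U$ and delete those coordinates. The resulting code has all the required localities. Therefore $\operatorname{rank}E\ge\rho(K-|U|)$.

For achievability, fix an $[n,k]$ code as in the statement, with repair groups $R(J)$ of size at most $\lfloor|J|\gamma_0\rfloor$. Fix a small $\varepsilon>0$. Take $\varepsilon K+O(1)$ zero coordinates, and place disjoint copies of the code on the remaining coordinates. A disjoint pair $(W,S)$ is admissible if, whenever $W$ meets a copy in $J\neq\emptyset$, the set $S$ contains $R(J)$ in that copy.

We apply Lemma 3 to the permutations of the copies and of the zero coordinates. There are $O(1)$ orbits. Each is specified by the non-empty intersections $J_1,\dots,J_v$ of $W$ with the copies. Its probability under uniform $W$ is
$$O\Big(\prod_{i}K^{1-|J_i|}\Big). \tag{4}$$

Give the coordinates independent uniform labels in $[0,1]$, and let $S$ consist of the $M$ smallest. Except with probability $e^{-\Omega(M)}$, the set $S$ contains every coordinate with label below $p/2$ and none with label above $2p$.

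Split the copies into $v$ nearly equal classes. In class $i$, look for a copy whose labels are below $p/2$ on $R(J_i)$ and above $2p$ on $J_i$. Since $j\gamma_0\notin\mathbb Z$, we have $Kp^{\lfloor j\gamma_0\rfloor}\ge K^{1-j+c'}$ for a constant $0<c'<1$. Thus $S$ is admissible with a member of the orbit with probability at least
$$\prod_i\Big(1-e^{-\Omega(K^{1-|J_i|+c'})}\Big)-e^{-\Omega(M)}. \tag{5}$$

Now consider a union $\mathcal O$ of orbits.

- If $\mathcal O$ includes the orbit with $v=0$, every $S$ is admissible with one of its members.
- If it omits that orbit, its probability is at most $1-\varepsilon^D+o(1)$. This suffices when it includes an orbit with all $|J_i|=1$, since (5) is then $1-o(1)$.
- In the remaining case, (5) exceeds (4) by a factor $\Omega(K^{c'})$ for each of its $O(1)$ orbits. It is enough to use the most probable one.

The code is therefore balanced, with redundancy at most $(\varepsilon+1-k/n)K+O(1)$. Theorem 2 completes the proof. ∎

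**Remark 1.** For $g=\lfloor\gamma_0\rfloor$, the rate bound and the large-girth construction of [10] give $1/(g+1)\le\rho\le2/(g+1)$, whatever the value of $D$.

## IV. Capacity Results for Non-Linear Schemes

In this section $D=1$, and the answers are arbitrary functions of the messages.

**Theorem 4.** The following hold over every $\mathbb F_q$.

(i) For each $g\ge2$ there is $K_0(g)$ such that, if $K\ge K_0(g)$ and $K^{1-1/g}\ln K\le M\le K^{1-1/(g+1)}/\ln^3K$, then
$$T^*=M+1+\Big\lceil\frac{K-M-1}{g+1}\Big\rceil .$$

(ii) If $K$ is large enough and $1\le M\le\sqrt K/\ln^3K$, then $\lceil K/2\rceil\le T^*\le(K+M)/2+1$. If, in addition, $K-M$ is odd, then $T^*=\lceil K/2\rceil$.

**Theorem 5.** The following hold, with the asymptotics taken as $K\to\infty$ and uniform in $q$.

(i) Fix $g\ge1$. Suppose that $M=o(K^{1-1/(g+1)})$ and, if $g\ge2$, that $M/K^{1-1/g}\to\infty$. Then $T^*\sim K/(g+1)$.

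(ii) If $M\le K/2$ and $\ln M/\ln K\to1$, then
$$T^*\sim M+\frac{K\ln(K/M)}{\ln K}.$$

All the upper bounds follow from Proposition 2 and Theorem 2. For $M\ge(K-1)/2$ and $q\ge K$, the known bounds [2], [9] already give $T^*=K-M$.

### A. Two Combinatorial Lemmas

The first lemma adapts the argument of Liu and Tuninetti [9] for $K=2M+1$, including their fact about set intersections. We need it for every independent set, so we give the proof.

**Lemma 4.** Assume (1). If $B$ is independent and $|B|=M+1$, then $|\operatorname{cl}(B)\setminus B|\ge M+1$.

*Proof:* We first show that, given subsets $N_1,\dots,N_{s+1}$ of a set of size at most $s$, there is a non-empty $P$ with $|\bigcap_{i\in P}N_i|=|P|-1$.

Use induction on $s$. If some $N_i$ is empty, take $P=\{i\}$. Otherwise, let $c_y$ be the number of sets containing $y$. Summing over all incidences $y\in N_i$ gives
$$\sum1/|N_i|=s+1>\sum1/c_y .$$
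So some incidence has $c_y>|N_i|$. Choose $|N_i|$ other sets containing $y$, and intersect each with $N_i-y$. Induction gives an index set $P'$ for these intersections, and $P=P'\cup\{i\}$ works.

Now suppose that $N=\operatorname{cl}(B)\setminus B$ has size at most $M$. By independence, $\operatorname{cl}(B-b)=(B-b)\cup N_b$ with $N_b\subseteq N$. Choose $P\subseteq B$ for the sets $N_b$ as above. The closed set $\bigcap_{b\in P}\operatorname{cl}(B-b)$ has size $(M+1-|P|)+(|P|-1)=M$. But by (1), no $M$-set is closed. ∎

As in index coding converses [15], [2], we use acyclic induced subgraphs. In a loopless digraph with out-degrees at most $g$, repeatedly select a vertex and delete it together with its out-neighbors. The selected vertices form at least a $1/(g+1)$ fraction of all vertices, and every arc between them points to an earlier selection. We need the following improvement.

**Lemma 5.** Suppose, in addition, that the digraph has no complete subdigraph on $g+1$ vertices. Then the selections can be made so that this fraction is at least $2/(2g+1)$.

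*Proof:* Let $\Gamma[x]$ consist of $x$ and its out-neighbors in the remaining digraph. If $|\Gamma[x]|\le g$ for some $x$, select $x$.

Otherwise, all these sets have size $g+1$. Suppose that some $y\notin\Gamma[x]$ has an arc into $\Gamma[x]$. Selecting $x$ and then $y$ deletes at most $2g+1$ vertices.

It remains to see that such $x$ and $y$ exist. If they do not, every arc $x\to w$ forces $x\in\Gamma[w]$, so all arcs are symmetric. For out-neighbors $w,w'$ of $x$, the arc $w'\to x$ then forces $w'\in\Gamma[w]$. Thus $\Gamma[x]$ is complete, a contradiction. ∎

### B. Proof of Theorem 4

Fix $g\ge1$, a query, and $M\le K^{1-1/(g+1)}/\ln^3K$. Throughout, $K$ is large in terms of $g$. We find a generating set of size at most $\frac g{g+1}K$ and, if $g\ge2$, one of size at most $\frac g{g+1}(K-M-1)$. Both converses then follow from (2), because $K-|G|$ is an integer.

The plan is to give every index a core of at most $g$ indices, from which it can be recovered with the help of a random set. Paying for that random set would spoil exactness, so we place it among the indices that the generating set contains anyway.

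*Step 1: Cores.* Put $\kappa=(\ln K)^{-5/2}$. Then $p<\kappa\le1/2$ and $Kp^{g+1}<\kappa^{g+1}$. Let $\nu_x$ be the law of $S$ given $W=\{x\}$. By (1), for every event $\mathcal E$ determined by $S$ and every set $B$,
$$\sum_x\nu_x(\mathcal E)=K\,\mathbb P(\mathcal E),\qquad \mathbb P(B\subseteq S)\le p^{|B|}. \tag{6}$$

As in applications of the spread lemma [11], let the *core* $B_x$ be an inclusion-maximal set with $\nu_x(B_x\subseteq S)\ge\kappa^{|B_x|}$. It exists because the empty set qualifies, and it does not contain $x$. By (6), $\kappa^{|B_x|}\le Kp^{|B_x|}$, so $|B_x|\le g$. By maximality, every non-empty $Y$ disjoint from $B_x$ satisfies
$$\nu_x(B_x\cup Y\subseteq S)<\kappa^{|B_x|+|Y|}. \tag{7}$$

Call a $(g+1)$-set $C$ a *block* if $B_x=C-x$ for all $x\in C$. Distinct blocks are disjoint. Let $m$ be their number, and let $Z$ be the set of indices in no block.

*Step 2: Ordering the blocks.* We order the blocks as $C_1,\dots,C_m$ so that
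$$\nu_x(C_j\subseteq S\text{ for some }j\ge i)\le\kappa^g/2\qquad\text{for all }x\in C_i. \tag{8}$$
Suppose that $n\ge1$ blocks remain to be ordered. Let $\mathcal E$ be the event that $S$ contains one of them. By (6),
$$\sum_x\nu_x(\mathcal E)\le nKp^{g+1}\le n\kappa^g/2 .$$
Hence some remaining block $C$ has $\sum_{x\in C}\nu_x(\mathcal E)\le\kappa^g/2$. We place it next.

Put $P_x=C_1\cup\dots\cup C_{i-1}$ for $x\in C_i$, and $P_x=[K]\setminus Z$ for $x\in Z$. Condition $\nu_x$ on the event that $S$ contains $B_x$ and contains no block outside $P_x$. This event has probability at least $\kappa^{|B_x|}/2$. For $x$ in a block this follows from (8), and for $x\in Z$ the second condition is vacuous.

Call the possible values of $S\setminus(B_x\cup P_x)$ under this conditioning the *petals* of $x$. No petal contains a block. By (7), the random petal contains a given set $Y$ with probability at most $(2\kappa)^{|Y|}$.

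Let $\mathcal U_x$ be the up-set generated by the petals of $x$. By Proposition 1, a random set of density $2C_0\kappa\ln K$ lies in $\mathcal U_x$ with probability at least $0.9$. The union of $\lceil\ln K\rceil$ independent such sets has density $o(1)$. Thus, for each constant $t>0$ and large $K$,
$$\mu_t(\mathcal U_x)\ge1-10^{-\ln K}\ge1-K^{-2}. \tag{9}$$

*Step 3: Coloring.* Let $h=4g+4$. Give every block and every element of $Z$ a uniform color in $[h]$, and mark a uniform element $\omega_C$ in every block $C$. All these choices are independent. Let $U_j$ consist of the elements of $Z$ of color $j$, together with the sets $C-\omega_C$ for blocks $C$ of color $j$. We claim that
$$\mathbb P(U_j\in\mathcal U_x)\ge\mu_t(\mathcal U_x)\qquad\text{for } t=\frac1{h(g+1)^2}.$$

Both random sets are independent across the *parts*, by which we mean the blocks and the single elements of $Z$. We pass from one law to the other one part at a time, as in McDiarmid's comparison argument [16]. Fix the random set outside a part $C$. Consider the subsets of $C$ that complete it to a member of $\mathcal U_x$.

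If there are none, or if the empty set is one of them, the law on $C$ is irrelevant. Otherwise, $\mu_t$ succeeds with probability at most $|C|t\le1/(h(g+1))$. The law of $U_j$ does at least as well:

- If $C$ is a single element, it succeeds with probability $1/h$.
- If $C$ is a block, no petal contains $C$, so some set $C-\omega$ succeeds. This set occurs with probability $1/(h(g+1))$.

This proves the claim. By (9) and a union bound, we can fix the colors and marks so that
$$x\in\operatorname{cl}(B_x\cup P_x\cup U_j)\qquad\text{for all }x\in[K],\ j\in[h]. \tag{10}$$

*Step 4: Completing a set.* Put $L=\bigcup_C(C-\omega_C)$ and $c=\frac1{(g+1)(4g+2)}$.

**Claim.** Let $N\subseteq[K]$ and $B\subseteq L\setminus N$. Suppose that no block meeting $B$ lies inside $B\cup N$. Then there is $G\supseteq B$ such that $G\cup N$ is generating and
$$|G|\le\frac g{g+1}(K-|N|)-c\,|Z\setminus N| .$$

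To prove this, form the digraph on $Z\setminus N$ with arcs $x\to y$ for $y\in B_x$. A complete subdigraph on $g+1$ vertices would be a block, so there is none. Lemma 5 gives an ordered set $I\subseteq Z\setminus N$ with $|I|\ge2|Z\setminus N|/(2g+1)$, such that $B_x\cap I$ precedes $x$ for every $x\in I$.

For each color $j$, let $G_j$ consist of the following elements.

- From $Z\setminus N$, take everything except the elements of $I$ whose color is not $j$.
- From a block $C$ disjoint from $N$, take $C-\omega_C$.
- From a block $C$ with $1\le|C\cap N|\le g$, take $C\setminus N$. If the color of $C$ is not $j$, omit one element outside $B$. Such an element exists by hypothesis.
- From a block inside $N$, take nothing.

Then $B\subseteq G_j$ and $U_j\subseteq G_j\cup N$. Moreover, $G_j\cup N$ misses at most one element of each block, so it contains the core of that element. Applying (10) recovers the blocks in order, and then the elements of $I$ in order. Hence $G_j\cup N$ is generating.

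Now average $|G_j|$ over $j$. A block with $|C\cap N|=n$ contributes at most $\frac g{g+1}(g+1-n)$. For $n=0$ and $n=g+1$ this is an equality. For other $n$, the contribution is $g-n+1/h\le g-n+\frac n{g+1}$, as required. The set $Z\setminus N$ contributes at most
$$\Big(1-\Big(1-\frac1h\Big)\frac2{2g+1}\Big)|Z\setminus N|=\Big(\frac g{g+1}-c\Big)|Z\setminus N| .$$
Some $G_j$ therefore satisfies the Claim.

*Step 5: Conclusion.* Apply the Claim with $N=\emptyset$ and $B=L$. It gives a generating set $G'\supseteq L$ with
$$|G'|\le\frac g{g+1}K-c|Z| .$$
For $g=1$, this proves (ii).

Let $g\ge2$, and let $G''\subseteq G'$ be a minimal generating set. If $m\le2M$, then $c|Z|\ge c(K-2M(g+1))\ge M+1$, and $G'$ is small enough. If $|G'\setminus G''|\ge M+1$, then $G''$ is small enough.

In the remaining case, at least $M+1$ blocks satisfy $C-\omega_C\subseteq G''$. Form $B$ by taking one element of $C-\omega_C$ from each of $M+1$ such blocks, and put $N=\operatorname{cl}(B)\setminus B$. Since $G''$ is independent, $N\cap G''=\emptyset$, and Lemma 4 gives $|N|\ge M+1$.

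As $g\ge2$, every block meeting $B$ contains a second element of $G''$, which lies outside $B\cup N$. The Claim therefore gives $G\supseteq B$ such that $G\cup N$ is generating and $|G|\le\frac g{g+1}(K-M-1)$. Finally, $N\subseteq\operatorname{cl}(B)\subseteq\operatorname{cl}(G)$, so $G$ itself is generating. ∎

### C. Proof of Theorem 5

Fix a query. If some generating set has size at most $M$, then (2) gives the bound $K-M$. Otherwise, a minimal generating set contains an independent set $B$ of size $M+1$. Lemma 4 then gives $N\subseteq\operatorname{cl}(B)\setminus B$ with $|N|=M+1$.

For an integer $g\geq1$ and $0<t<1$, put
$$\delta=\min\{1,\ t+2K(3p/t)^{g+1}\}.$$
Given a set $U$, call $x\notin B\cup N\cup U$ *good* if $d_{\{x\}}(U)\le g$. By Lemma 2, some $U$ has at least $(1-\delta)(K-2M-2)$ good indices.

Each good index is recovered from $U$ and at most $g$ other indices. The greedy selection described before Lemma 5 gives an ordered set $I$, containing at least a $1/(g+1)$ fraction of the good indices, in which no index needs a later one. The set $[K]\setminus(N\cup I)$ is generating: it first recovers $N$ from $B$, and then $I$ in order. By (2),
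$$T^*\ge\min\Big\{K-M,\ M+1+(1-\delta)\frac{\max\{K-2M-2,0\}}{g+1}\Big\}. \tag{11}$$

For (i), take $t=\varepsilon$ fixed. Since $Kp^{g+1}\to0$, we have $\delta=\varepsilon+o(1)$. Letting $\varepsilon\to0$ gives the claim.

For (ii), we may pass to a subsequence on which $p$ converges. If the limit is positive, then $K/\gamma=o(M)$, and (11) gives $T^*\ge M$. If $p\to0$, take $t=\varepsilon$ and $g=\lceil(1+\varepsilon)\gamma\rceil$. Then $3p/t=p^{1-o(1)}$, so $K(3p/t)^{g+1}\le K^{-\varepsilon+o(1)}$. Hence (11) gives
$$T^*\ge M+\frac{1-\varepsilon-o(1)}{1+\varepsilon}\cdot\frac K\gamma ,$$
and we let $\varepsilon\to0$. ∎

**Corollary 1.** As $K\to\infty$,
$$\min_{1\le M\le K/2}T^*\sim\frac{K\ln\ln K}{\ln K},$$
and $M=\lfloor K/\ln K\rfloor$ attains this asymptotically.

*Proof:* Along a subsequence with bounded $\gamma$, inequality (11) with a large fixed $g$ gives $T^*=\Omega(K)$. If $\gamma\to\infty$, Theorem 5(ii) gives $T^*\sim K(1/y+\ln y/\ln K)$ with $y=K/M$. This expression is minimized at $y=\ln K$. ∎

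## V. Conclusion

Separate privacy adds a third entry to the correspondence of [6], with balanced LRCs lying between LRCs and MDS codes. For one demand and $M=K^{\alpha}$ with $0<\alpha<1$, the limiting download fraction takes the values $1/2,1/3,1/4,\dots$ and drops at $\alpha=1/2,2/3,3/4,\dots$. In the ranges of Theorem 4(i), plain sums and uncoded messages are exactly optimal among all schemes, and the download grows as side information is added.

The asymptotic download at the transitions $M=\Theta(K^{1-1/g})$, $g\ge2$, remains open. So does the exact value on the first step when $K-M$ is even and $M\geq2$.
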